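# Bad Rankings but Good Behavior: Learning Misspecified Linear Bandits beyond the Robust Observation Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee and Gopalan showed that $\epsilon$-greedy and LinUCB have $\tilde O(\sqrt T)$ regret on a misspecified linear bandit if every weighted least-squares fit ranks the optimal arm first. We extend this guarantee to a strictly larger region, in which fits may rank the arms wrongly. The main requirement is that a fit interpolating some suboptimal arms predicts the optimal arm to be better than *those* arms. On this region LinUCB has $O(\log T)$ regret and $\epsilon$-greedy has $O(\sqrt T)$ regret. Under a nondegeneracy condition we determine the exact leading constant of the latter. The region is optimal in the following sense. For nonnegative means or models with an intercept, and up to a null set, it consists exactly of the instances on which $\epsilon$-greedy keeps sublinear regret when suboptimal arms are deleted or duplicated.

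## 1 Introduction

A bandit algorithm that fits a linear reward model also selects the data for the fit. If the model is misspecified, the fit depends on that selection even when there is no noise. Banerjee and Gopalan (2023) deal with this feedback by assuming that the fit ranks the optimal arm first under *every* sampling distribution. The instances with this property form their *robust observation region*.

A wrong ranking need not last, however. An arm that is wrongly ranked first gets played, and playing it moves its prediction toward its true mean. The same step changes all the other predictions, so it might also start an endless cycle of wrong rankings. We ask when the errors correct themselves. Our contributions, all for the unmodified algorithms, are as follows.

1. We define the *self-correcting region*, which contains the robust observation region (Proposition 1). On it, greedy play makes only $O(M)$ mistakes, even if an adversary controls $M$ units of sampling weight (Theorem 2).
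2. On this region, the regret of $\epsilon$-greedy has the same order as its number of exploration rounds. The leading constant comes from a quadratic program (Theorem 3). LinUCB has logarithmic regret (Theorem 4).
3. We prove a converse in every dimension. The robust observation region is closed under deleting and duplicating suboptimal arms. For nonnegative means or an intercept, ours is, up to a null set, the largest region with this property on which $\epsilon$-greedy learns (Theorem 6).
4. For a fixed set of arms, $\epsilon$-greedy needs our condition only at the extreme points of the features. For regression on one covariate, this gives an exact criterion (Corollary 7).

**Illustrative Example.** Let $\phi_1,\phi_2,\phi_3$ be the standard basis of $\mathbb R^3$, let $\phi_4=(0.5,0.3,0.3)$, and let the means be $\mu=(1,1,1,x)$ with $x>1$.

The fit through arms $1,3,4$ predicts $(x-0.8)/0.3$ for arm 2. Hence $\mu$ lies outside the robust observation region once $x\ge 8/7$: improving the best arm destroys the guarantee.

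Our main condition involves only the fit through arms $1,2,3$. That fit predicts $1.1>1$ for arm 4, and every $x>1$ is covered. For $x=2$ and $\epsilon_t=t^{-1/2}$, the greedy step chooses the wrong arm about $\sqrt T/18$ times, and the regret is $(14/9+o(1))\sqrt T$ almost surely.

### 1.1 Related Work

On the negative side, misspecification causes linear regret in the worst case (Ghosh et al., 2017; Lattimore et al., 2020). On the positive side, sublinear regret is possible when the model error is bounded in terms of the gaps (Liu et al., 2023; Zhang et al., 2023; Liu et al., 2024). Those results need a small relative error or a specially designed algorithm, and they are not comparable with ours.

The closest work is Banerjee and Gopalan (2023; conference version 2026), whose arXiv version we follow. We take two ideas from it: representing fits by basic solutions, and comparing the LinUCB estimate with the current noiseless fit. They also remark that a logarithmic LinUCB bound is available on their region.

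Slivkins et al. (2025) characterize the success of the greedy algorithm in *well-specified* finite classes by the absence of "decoy" models. Our condition (D1) is an analogue for misspecified fits, and Theorem 5(a) uses a lock-in argument like theirs.

The stalls defined below are relatives of Berk–Nash equilibria (Esponda and Pouzo, 2016). Esponda et al. (2021) describe misspecified learning by a differential inclusion. Such learning can cycle or fluctuate forever (Nyarko, 1991; Dai et al., 2026), and our main task is to exclude this. We use the fluid-limit method of queueing theory (Dai, 1995), with a Lyapunov function derived from a geometric property of least squares (Lemma 9).

## 2 Problem Statement and Results

### 2.1 Linear Bandits

**Problem Statement.** There are $K\ge2$ arms with nonzero features $\phi_j$ spanning $\mathbb R^d$. Arm $j$ gives i.i.d. $\sigma$-sub-Gaussian rewards with mean $\mu_j$, independently across arms. The vector $\mu$ is arbitrary, except that it has a unique optimal arm $k$. Write
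$$\Delta_j=\mu_k-\mu_j,\qquad R_T=\sum_{t\le T}\Delta_{A_t},\qquad u_j(\theta)=\phi_j^\top\theta .$$
A set of arms is *independent*, or a *basis*, if its features are. The model has an *intercept* if some $\theta$ satisfies $u_j(\theta)=1$ for all $j$.

For weights $w\ge0$ whose support spans $\mathbb R^d$, put
$$V(w)=\sum_jw_j\phi_j\phi_j^\top,\qquad \theta(w)=\arg\min_\theta\sum_j w_j(u_j(\theta)-\mu_j)^2 .$$
After $t$ rounds, $n(t)$ denotes the play counts, $V_t=V(n(t))$, and $\hat\theta_t$ denotes the ordinary least-squares estimate. Both algorithms spend their first $d$ rounds on a fixed basis.

Fix a set $S\ni k$ of arms whose features have the same convex hull as the whole feature set. The main choices are $S=[K]$ and the set of extreme points together with $k$. Every $\theta$ has a greedy arm in $S$. Define
$$W(S)=\{m\mathbf 1+g:\ m\ge0,\ g\ge0,\ \operatorname{supp}g\subseteq S,\ V(m\mathbf 1+g)\succ0\},$$
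and let $F(S)$ be the closure of $\{\theta(w):w\in W(S)\}$.

**Definition (Pinned Fit).** Let $L(\theta)=\frac12\sum_j(u_j(\theta)-\mu_j)^2$. For an independent set $I$, the *pinned fit* $\theta^I$ minimizes $L$ subject to $u_i(\theta)=\mu_i$ for all $i\in I$.

For a basis $J$, the pinned fit is the interpolant $\Phi_J^{-1}\mu_J$, where $\Phi_J$ has rows $\phi_j^\top$, $j\in J$. Banerjee and Gopalan show that $\mu$ lies in their region $\mathcal C_k$ exactly when $u_k(\theta^J)>u_j(\theta^J)$ for all bases $J$ and all $j\ne k$.

**Definition (Stall).** A *stall at level $c$* consists of $\theta\in F(S)$ and a vector $\alpha\ge0$ supported on $S$, with $\alpha_j>0$ for some $j\neq k$, such that
$$\sum_j\alpha_j(\mu_j-u_j(\theta))\phi_j=0,\qquad u_j(\theta)=c\ge u_k(\theta)\quad\text{for all }j\in\operatorname{supp}\alpha .$$

**Definition (Self-Correcting Region).** The region $\mathcal D_k(S)$ consists of the instances with optimal arm $k$ that satisfy the following conditions.

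- **(D1)** $u_k(\theta^I)>\max_{i\in I}\mu_i$ for every nonempty independent $I\subseteq S\setminus\{k\}$.
- **(D2)** Some $\theta^\circ\in\mathbb R^d$ satisfies $u_k(\theta^\circ)=\mu_k>u_j(\theta^\circ)$ for all $j\ne k$.
- **(D3)** There is no stall at level $0$.

We write $\mathcal D_k=\mathcal D_k([K])$.

**Remark.** Condition (D2) depends only on the features and the sign of $\mu_k$. Condition (D3) is redundant in the usual settings, as we show next.

**Characterization of the Self-Correcting Region.**

**Proposition 1.**

(a) *For $S=[K]$, condition (D1) is equivalent to*
$$\phi_k^\top\Phi_J^{-1}\mu_J>\max_{i\in J}\mu_i\qquad\text{for every basis }J\not\ni k. \tag{1}$$

(b) *If $\mu\ge0$ or the model has an intercept, then (D1) and (D2) imply (D3).*

(c) $\mathcal C_k\subseteq\mathcal D_k\subseteq\mathcal D_k(S)$.

*Proof.* (a) Condition (1) is a special case of (D1). Conversely, by (5) in Appendix C, $\theta^I$ is a convex combination of the $\theta^J$ with $J\supseteq I$. If $k\notin J$, apply (1). If $k\in J$, then $u_k(\theta^J)=\mu_k$.

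(b) This is Lemma 11.

(c) Let $\mu\in\mathcal C_k$. By Lemma 8, every point of $F([K])$ ranks $k$ strictly first. This gives (1) and excludes stalls. Any basis containing $k$ gives (D2). The second inclusion holds because $F(S)\subseteq F([K])$ and (D1) has fewer cases. ∎

The example in Section 1 shows that the first inclusion can be strict.

**Sufficient Conditions for Sublinear Regret.** Both regret bounds follow from one deterministic statement.

**Theorem 2 (Mistake Bound, Proof in Appendix A.1).** *Let $\mu\in\mathcal D_k(S)$. There are $\eta>0$ and $C<\infty$, depending only on the features, $\mu$ and $S$, with the following property.*

*Let $M\ge1$, let $j_1,\dots,j_T\in S$, and let $g^t$ be the vector of counts of $j_1,\dots,j_t$. Suppose that for each $t$ there is $b^t\in W(S)$ with $\|b^t\|_1\le M$ such that $\theta_t=\theta(g^{t-1}+b^t)$ satisfies*
$$u_{j_t}(\theta_t)\ge\max_{j\in S}u_j(\theta_t)-\eta .$$
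*Then $\#\{t:j_t\ne k\}\le CM$.*

**$\epsilon$-greedy algorithm.** In round $t>d$, the algorithm plays a uniformly random arm with probability $\epsilon_t$. Otherwise it plays an arm of $S$ maximizing $u_j(\hat\theta_{t-1})$. Restricting to $S$ only constrains how ties are broken. Put $m_t=K^{-1}\sum_{d<s\le t}\epsilon_s$.

Let $\theta^*$ be the solution of
$$\min L(\theta)\quad\text{subject to}\quad u_k(\theta)=\mu_k,\qquad u_j(\theta)\le\mu_k\quad(j\in S\setminus\{k\}). \tag{2}$$
Call (2) *nondegenerate* if the arms $j\in S$ with $u_j(\theta^*)=\mu_k$ are independent. In that case there are unique multipliers $\lambda_j\ge0$, vanishing on slack constraints, such that $\nabla L(\theta^*)+\sum_{j\in S\setminus\{k\}}\lambda_j\phi_j\in\mathbb R\phi_k$.

**Theorem 3 ($\epsilon$-greedy, Proof in Appendix A.2).** *Let $\mu\in\mathcal D_k(S)$. Suppose that $0<\epsilon_t\to0$ and $m_t/\log t\to\infty$. Then $\mathbb ER_T=O(m_T)$, and $\hat\theta_t\to\theta^*$ almost surely. If (2) is nondegenerate, then*
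$$\frac{R_T}{m_T}\longrightarrow\sum_j\Delta_j+\sum_j\lambda_j\qquad\text{almost surely.}$$

**Remark.** For $\epsilon_t=t^{-1/2}$ we have $m_T\sim2\sqrt T/K$. The schedule $\epsilon_t=(\log t)/t$ gives $O(\log^2T)$ regret. The term $\sum_j\lambda_j$ is the cost of repeatedly correcting wrong rankings.

**LinUCB.** In round $t>d$, the algorithm maximizes $u_j(\hat\theta_{t-1})+\beta_t\|\phi_j\|_{V_{t-1}^{-1}}$, where the widths $\beta_t>0$ are nondecreasing.

**Theorem 4 (LinUCB, Proof in Appendix B).** *Let $\mu\in\mathcal D_k$. If $\beta_t^2/\log\log t\to\infty$, then $R_T=O(\beta_T^2)$ almost surely. In particular, the widths used by Banerjee and Gopalan give $R_T=O(\log T)$ almost surely. With*
$$\beta_t^2=4\sigma^2\log\Big(t^2\sqrt{\det(V_d+V_{t-1})/\det V_d}\Big),$$
*one also has $\mathbb ER_T=O(\log T)$.*

### 2.2 Necessary Conditions

In this subsection the rewards are Gaussian with variance $\sigma^2>0$, and the algorithm is $\epsilon$-greedy with $\epsilon_t=t^{-1/2}$. A *copy* of an arm is any arm with the same feature and mean, including the arm itself.

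**Theorem 5 (Failure, Proof in Appendix A.3).** *We have $\mathbb ER_T=\Omega(T)$ in each of the following cases.*

(a) *For some $i\ne k$, every arm maximizing $u_j(\theta^{\{i\}})$ is a copy of $i$.*

(b) *Condition (D2) fails, $\mu_k\ne0$, and $\phi_j\neq\phi_k$ for all $j\ne k$.*

**Definition (Menu).** A *menu* is a bandit obtained by deleting or duplicating suboptimal arms so that the features still span $\mathbb R^d$.

Every basis of a menu is a basis of the original bandit. Hence membership in $\mathcal C_k$ passes to all menus, and the guarantee of Banerjee and Gopalan holds on each of them. The next theorem determines how far such a guarantee can extend.

**Theorem 6 (Exact Characterization).** *Suppose that $\phi_j\ne\phi_k$ for all $j\neq k$, and that $\mu\ge0$ or the model has an intercept. Outside a finite union of hyperplanes of vectors $\mu$, the following are equivalent.*

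1. $\mu\in\mathcal D_k$, *that is, (1) and (D2) hold.*
2. $\mathbb ER_T=O(\sqrt T)$ *on every menu.*
3. $\mathbb ER_T=o(T)$ *on every menu.*

*Proof.* Exclude the hyperplanes $\mu_k=0$ and $\mu_i=\mu_j$ for $i\neq j$. Also exclude $u_k(\theta^J)=\mu_i$ for bases $J\not\ni k$ and $i\in J$. These are proper hyperplanes because $\phi_k\ne\phi_i$.

Conditions (1) and (D2) pass to menus, as do nonnegativity and the intercept. So 1 implies 2 by Proposition 1 and Theorem 3. Clearly 2 implies 3.

Suppose that 1 fails. If (D2) fails, apply Theorem 5(b). Otherwise some basis $J\not\ni k$, with best arm $i$, has $u_k(\theta^J)<\mu_i$. Take the menu consisting of $k$ and $r$ copies of each arm of $J$. As $r\to\infty$, its pinned fit $\theta^{\{i\}}$ tends to $\theta^J$. At $\theta^J$ the copies of $i$ are strictly first in this menu. So Theorem 5(a) applies for large $r$. ∎

**Corollary 7 (One Covariate).** *Let $\phi_j=(1,x_j)$ with $x_1<\dots<x_K$, and let $\mu_k\ne0$. If $1<k<K$, then $\mathbb ER_T=\Omega(T)$. If $k=K$, then $\mathbb ER_T=O(\sqrt T)$ when*
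$$\sum_j(x_j-x_1)(\mu_j-\mu_1)>0,$$
*and $\mathbb ER_T=\Omega(T)$ when this sum is negative. The case $k=1$ is symmetric.*

*Proof.* Condition (D2) holds exactly when $k\in\{1,K\}$. The estimated slope is almost surely nonzero, so for $k=K$ we may take $S=\{1,K\}$. The displayed sum has the sign of the slope of $\theta^{\{1\}}$. Apply Proposition 1(b) and Theorems 3 and 5. ∎

**Example.** In this model, $\mathcal C_K$ requires $\mu_1<\dots<\mu_K$. Take equally spaced covariates and i.i.d. standard normal means, conditioned on $k=K$. Then $\mathcal C_K$ has probability $1/(K-1)!$. The probability that the sum in Corollary 7 is positive tends to $1/2$.

## 3 Conclusion

Least-squares bandit algorithms can learn the optimal arm even when the fitted model keeps producing wrong rankings. We have described a region on which this happens and found the exact asymptotic regret of $\epsilon$-greedy at its nondegenerate instances. We have also shown that the region is maximal among those closed under changes of menu.

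The constant in Theorem 2 comes from a compactness argument and is not explicit. Our converse concerns $\epsilon$-greedy only. We do not give an exact criterion for a single menu with more than two extreme points, and we do not treat contextual bandits or MDPs.

## A Proofs of Theorems

We abbreviate $W=W(S)$ and $F=F(S)$. The constants $\kappa$, $B$ and $\gamma$ are defined in Appendix C.

### A.1 The Mistake Bound

Suppose that Theorem 2 fails. Then for each integer $r\ge1$ there is a sequence satisfying its hypothesis with $\eta=1/r$ and some $M_r$, and making more than $r^2M_r$ mistakes. We extract a limiting path, show that its fit converges, and obtain a contradiction at the limit.

**Step 1: the limiting path.** Interpolate the scaled counts $x=g^t/(rM_r)$ linearly. Parametrize this path by the clock
$$s=N+\frac{x_k}{1+x_k},\qquad N=\sum_{j\ne k}x_j .$$
The functions $x_j$ for $j\ne k$, together with $x_k/(1+x_k)$, are nondecreasing and sum to $s$. They are therefore 1-Lipschitz on $[0,r]$. By Arzelà–Ascoli, a subsequence converges locally uniformly.

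This defines a nondecreasing path $x(s)$ for $s\ge0$, with $x_k(s)\in[0,\infty]$ and $N(s)\ge s-1$. Choose $s_0$ so that on $[s_0,\infty)$ the support $H\subseteq S$ of $x(s)$ is constant, and $x_k$ is either always finite or always infinite. From now on $s>s_0$.

Let $\mathcal H=\operatorname{span}\{\phi_j:j\in H\}$. Let $p(s)\in\mathcal H$ minimize $\sum_{j\in H}x_j(s)(u_j(p)-\mu_j)^2$, where $x_k=\infty$ means the constraint $u_k(p)=\mu_k$. By Lemma 8 applied in $\mathcal H$, this minimizer is a rational function of $(x_j)_{j\ne k}$ and $x_k/(1+x_k)$ with positive denominator. Hence $p$ is locally Lipschitz.

**Step 2: arms of negligible weight.** For $\omega\in W$ and $p\in\mathcal H$, put
$$\Psi_\omega(p)=\arg\min_{\theta\in p+\mathcal H^\perp}\sum_j\omega_j(u_j(\theta)-\mu_j)^2 .$$
These maps are affine and unchanged by scaling $\omega$. By Lemma 8 applied in $\mathcal H^\perp$, they form a bounded family. Let $\mathcal E$ be its closure, which is compact.

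Suppose that finite vectors $x^r$ supported on $H$ tend to $x(s)$, that $\omega^r\in W$ tend to $0$, and that $\Psi_{\omega^r}\to\Psi$. We claim that
$$\theta(x^r+\omega^r)\to\Psi(p(s)). \tag{3}$$
Let $p^r$ be the projection of this fit onto $\mathcal H$. The fit equals $\Psi_{\omega^r}(p^r)$, because the $x^r$-weighted loss is constant on $p^r+\mathcal H^\perp$. Fits are bounded, so the normal equations give
$$\sum_{j\in H}x_j^r(u_j(p^r)-\mu_j)\phi_j\to0 .$$
The matrices $V(x^r)$ are uniformly positive definite on $\mathcal H$ for large $r$. So $p^r$ differs by $o(1)$ from the $x^r$-weighted minimizer in $\mathcal H$, which tends to $p(s)$. This proves (3).

We draw two consequences. Call an arm $j$ *active at $s$* if $x_j$ is nonconstant on every neighborhood of $s$. Define the locally Lipschitz functions
$$f(s)=\max_{j\in H}u_j(p(s)),\qquad h(s)=\min_{\Psi\in\mathcal E}u_k(\Psi(p(s))),\qquad D=f-h .$$

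**(I)** *If $j$ is active at $s$, then $u_j(p(s))=f(s)$. Moreover, $D\ge0$.*

For an active arm $j$, the $r$th sequence has a step playing $j$ at a clock time tending to $s$. Write the weights at that step, divided by $rM_r$, as $x^r+\omega^r$, where $x^r$ is the part of the scaled counts on $H$. Then $\omega^r\in W$ and $\omega^r\to0$.

By (3), a subsequence of the fits converges to some $\Psi(p(s))$. At this point $j$ is greedy in $S$, so $u_j(p(s))\ge\max\{f(s),h(s)\}$. Some arm is active at every $s$, and (I) follows.

**(II)** *Let $\Psi\in\mathcal E$ and $s<s'$. The points $\Psi(p(s))$ and $\Psi(p(s'))$ lie in $F$ and satisfy both conclusions of Lemma 9, with $U=\{j:x_j(s')>x_j(s)\}$.*

Choose $\omega^r\to0$ with $\Psi_{\omega^r}\to\Psi$. Apply Lemma 9 to $x(s)+\omega^r$ and $x(s')+\omega^r$, replacing an infinite $x_k$ by $r$ in both. Then pass to the limit using (3) and the compactness of $F$.

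**Step 3: a Lyapunov function.** Put
$$P=\Gamma D+|h-\mu_k|\ge0,\qquad \Gamma=2B(\|\phi_k\|+1/\kappa)/\gamma .$$
We show that $P'\le-\|p'\|/\kappa$ almost everywhere.

Fix $s$ at which $p$, $f$, $h$ and $|h-\mu_k|$ are differentiable. Choose $\Psi$ attaining $h(s)$, and set $\theta(\cdot)=\Psi(p(\cdot))$ and $v=\theta'(s)$. Then $\|p'\|\le\|v\|$, so it suffices to prove $P'\le-\|v\|/\kappa$.

A nonnegative function that vanishes at $s$ and is differentiable there has derivative zero. Applying this to $u_k(\theta(\cdot))-h$ and to $f-u_j(\theta(\cdot))$ gives
$$h'=u_k(v),\qquad f'=u_j(v)\quad\text{for every active }j .$$
If $v=0$, then $P'=0$ and we are done.

Let $v\ne0$. Apply (II) and let $s'\downarrow s$. For $s'$ close to $s$, every arm of $U$ is active at $s$. The first conclusion of Lemma 9 therefore gives $\|v\|\le\kappa|f'|$. The second gives, along a subsequence, an active arm $j$ and a number $\ell\ge0$ with
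$$\bar\theta:=\theta(s)+\ell v\in F,\qquad u_j(\bar\theta)=\mu_j,\qquad \ell\|v\|\le2B .$$

*Case $j\ne k$.* By (6),
$$D(s)+\ell D'(s)=u_j(\bar\theta)-u_k(\bar\theta)\le-\gamma .$$
Since $D(s)\ge0$, we get $D'\le-\gamma\|v\|/(2B)$. Also $|h'|\le\|\phi_k\|\|v\|$. The choice of $\Gamma$ now gives $P'\le-\|v\|/\kappa$.

*Case $j=k$.* Here $k\in H$, so $h=u_k(p)$, and $D(s)=0$ by (I). Hence $D'=0$ and $|h'|=|f'|\ge\|v\|/\kappa>0$. Since $|h-\mu_k|$ is differentiable at $s$, it follows that $h(s)\ne\mu_k$. The identity $h(s)+\ell h'=\mu_k$ shows that $h$ moves toward $\mu_k$. Thus $P'=-|h'|\le-\|v\|/\kappa$.

**Step 4: the contradiction.** By Step 3, the path $p$ has finite length, so it converges to some $p_\infty$. Let $c=\lim f(s)$. Choose $\Psi\in\mathcal E$ minimizing $u_k(\Psi(p_\infty))$ and set $\theta_\infty=\Psi(p_\infty)$. Then $\theta_\infty\in F$ and $u_k(\theta_\infty)\le c$.

Along some sequence $s\to\infty$, we have $x(s)/N(s)\to\alpha$, with $\sum_{j\ne k}\alpha_j=1$ and $\alpha_k\in[0,\infty]$. If $\alpha_j>0$ and $x_j$ is finite, then $x_j$ is unbounded, so $j$ is active at arbitrarily late times. By (I), $u_j(\theta_\infty)=c$ for every such $j$.

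Divide the normal equations for $p(s)$ by $N(s)$ and pass to the limit. If $\alpha_k<\infty$, then $(\theta_\infty,\alpha)$ is a stall. This contradicts Lemma 11 or (D3).

If $\alpha_k=\infty$, the equations give $u_k(\theta_\infty)=\mu_k$, so $c\ge\mu_k$. They also give
$$\sum_{j\ne k}\alpha_j(c-\mu_j)\phi_j\in\mathbb R\phi_k .$$
The vector $\theta_\infty-\theta^\circ$ is orthogonal to $\phi_k$. Taking the inner product with it yields
$$0=\sum_{j\ne k}\alpha_j(c-\mu_j)(c-u_j(\theta^\circ))>0,$$
which is again a contradiction. ∎

### A.2 $\epsilon$-greedy

Write $n(t)=e(t)+g(t)$, where $g$ counts greedy plays and $e$ counts all other plays. Let $\hat\mu(t)$ be the vector of sample means, with $\hat\mu_j=\mu_j$ for unplayed arms.

**The order of the regret.** For $\delta>0$, let $G_t(\delta)$ be the event that, for all $j$,
$$|\log(e_j(t)/m_t)|\le\delta\quad\text{and}\quad|\hat\mu_j(t)-\mu_j|\le\delta .$$
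As in Auer et al. (2002), apply Bernstein's inequality to $e_j(t)$, and take a union bound over sample sizes at least $m_t\exp(-\delta)$ for the means. This gives $\Pr(G_t(\delta)^c)\le C_\delta\exp(-c_\delta m_t)$ with $c_\delta>0$.

This bound decays faster than every power of $t$. Hence the last time $\tau\ge d$ at which $G_t(\delta)$ fails has finite mean.

By Lemma 8, on $G_t(\delta)$,
$$\|\hat\theta_t-\theta(m_t\mathbf 1+g(t))\|\le\kappa\delta+(\exp(2d\delta)-1)B .$$
Choose $\delta$ so that the right side is at most $\eta/(2\max_j\|\phi_j\|)$. Theorem 2 then applies to the greedy rounds $t\in(\tau+1,T]$, with $b=m_{t-1}\mathbf 1+g(\tau+1)$ and $M=Km_T+\tau+1$. Therefore
$$N(T):=\sum_{j\ne k}g_j(T)\le\tau+1+C(Km_T+\tau+1).$$
Since $R_T=\sum_j\Delta_j(e_j(T)+g_j(T))$, we obtain $\mathbb ER_T=O(m_T)$.

**Convergence of the estimate.** Almost surely, $e_j(t)/m_t\to1$, $\hat\mu(t)\to\mu$, and $N(t)\le C_1m_t$ for all $t>d$, with some finite $C_1$. Fix such a sample path.

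Let $\vartheta(m,x)$ minimize $mL(\theta)+\frac12\sum_{j\ne k}x_j(u_j(\theta)-\mu_j)^2$ subject to $u_k(\theta)=\mu_k$. Since $m_t=o(t)$, we have $g_k(t)/m_t\to\infty$. Lemma 8 then gives $\hat\theta_t-\vartheta(m_t,g(t))\to0$.

Take any sequence $T_r\to\infty$. Divide the path $(m_t,(g_j(t))_{j\ne k})$ by $m_{T_r}$, and parametrize it by the sum of its coordinates. As in Appendix A.1, a subsequence converges to a nondecreasing Lipschitz path $(m(s),x(s))$ with
$$m(s)+\sum_{j\neq k}x_j(s)=s,\qquad\sum_{j\neq k}x_j(s)\le C_1m(s).$$
We may assume that the clock time of round $T_r$ tends to some $s_1\in[1,1+C_1]$.

For $s>0$, put $\theta(s)=\vartheta(m(s),x(s))$ and $f(s)=\max_{j\in S}u_j(\theta(s))\ge\mu_k$. Both are locally Lipschitz. The following hold almost everywhere.

- If $x_j'>0$, then $u_j(\theta)=f$ and $u_j(\theta')=f'$. This follows as in Appendix A.1.
- If $m'>0$, then $f=\mu_k$. Indeed, consider a small neighborhood of $s$. Because $\epsilon_t\to0$, the number of rounds it spans, divided by $m_{T_r}$, tends to infinity. Only $O(m_{T_r})$ of these rounds are exploratory or suboptimal, so $k$ is greedy in one of them.

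Write $V=V(m\mathbf 1+x)$, with $x_k=0$. Differentiating the optimality condition of $\vartheta$ gives, for every $z\perp\phi_k$,
$$z^\top V\theta'=-m'\,z^\top\nabla L(\theta)-\sum_{j\ne k}x_j'(f-\mu_j)u_j(z). \tag{4}$$

First take $z=\theta'$. Where $f>\mu_k$, we have $m'=0$ and $\sum_jx_j'=1$, so (4) gives $f'\le0$. Since $m(s)>m(0)=0$ for all $s>0$, we have $f=\mu_k$ at arbitrarily small times. Hence $f\equiv\mu_k$, and $\theta(s)$ is feasible for (2). Put $Q=L(\theta)-L(\theta^*)\ge0$. Equation (4) now reads
$$\|\theta'\|_V^2=-m'Q' .$$

Next take $z=\theta-\theta^*$. Then $u_j(z)\ge0$ whenever $x_j'>0$, and $z^\top\nabla L(\theta)\ge Q$ by convexity. So (4) gives $m'Q\le\|z\|_V\|\theta'\|_V$. Strong convexity of $L$ and the bound $\sum_jx_j\le C_1m$ give $\|z\|_V^2\le C_2mQ$ for a constant $C_2$. Combining these facts,
$$Q'\le-\frac{m'Q}{C_2m}\qquad\text{almost everywhere.}$$
This includes the points with $m'=0$ or $Q=0$, where $Q'=0$.

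Thus $m^{1/C_2}Q$ is nonincreasing. It tends to $0$ as $s\downarrow0$, because $Q$ is bounded. Therefore $Q\equiv0$, and $\hat\theta_{T_r}\to\theta(s_1)=\theta^*$ along the subsequence. Since $(T_r)$ was arbitrary, $\hat\theta_t\to\theta^*$.

**The constant.** Arms with $u_j(\theta^*)<\mu_k$ are greedy only finitely often. Let $x$ be a limit point of the bounded vectors $(g_j(t)/m_t)_{j\ne k}$. Then $\vartheta(1,x)=\theta^*$, so
$$\nabla L(\theta^*)+\sum_{j\neq k}x_j\Delta_j\phi_j\in\mathbb R\phi_k .$$
Under nondegeneracy this forces $x_j\Delta_j=\lambda_j$. Substituting into $R_T=\sum_j\Delta_j(e_j(T)+g_j(T))$ completes the proof of Theorem 3. ∎

### A.3 Failure of $\epsilon$-greedy

**Part (a).** Let $Y$ be the set of copies of $i$. The noiseless fit depends on their counts only through the total. By Lemma 8, there is $\delta>0$ such that the greedy arm lies in $Y$ whenever, for some $m>0$,
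$$\|\hat\mu-\mu\|_\infty\le\delta,\qquad|\log(n_j/m)|\le\delta\quad(j\notin Y),\qquad\sum_{j\in Y}n_j\ge m/\delta .$$

Draw the reward sequence of each arm in advance. Let $E_1$ be the event that every running mean stays within $\delta$ of its expectation forever. This event has positive probability. Indeed, for large $n_0$, the strong law gives positive probability that the noise in samples $n_0+1,\dots,n$ sums to at most $\delta n/2$ in absolute value for all $n>n_0$. Independently, the first $n_0$ noise terms all lie in $[-\delta/2,\delta/2]$ with positive probability.

Let $\xi_t\in\{0\}\cup[K]$ be the exploration draws, with $0$ denoting a greedy round. For some $t_0>d$, with positive probability,
$$|\log(e_j(t)/m_t)|\le\delta\quad(j\notin Y),\qquad t-\sum_{j\notin Y}e_j(t)\ge m_t/\delta\qquad\text{for all }t\ge t_0 .$$
Replacing every $\xi_t=0$ with $t\le t_0$ by $i$ preserves these inequalities. The draws are independent and take each value with positive probability. So the event $E_2$, that the inequalities hold and no round up to $t_0$ is greedy, has positive probability.

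The events $E_1$ and $E_2$ are independent. On their intersection, induction shows that every greedy play lies in $Y$. Hence $R_T/T\to\Delta_i$ there.

**Part (b).** For each fixed action sequence, the least-squares estimate is a nondegenerate Gaussian vector. There are countably many finite action sequences. So almost surely, $k$ never ties with another arm.

If $k$ were strictly first at some $\theta$ with $u_k(\theta)\mu_k>0$, then rescaling $\theta$ would give (D2). Hence $|u_k(\hat\theta_t)-\mu_k|\ge|\mu_k|$ whenever $k$ is greedy.

The residuals are eventually bounded by a deterministic constant, so the normal equations give
$$n_k\,|u_k(\hat\theta_t)-\hat\mu_k|\le C_3\sum_{j\ne k}n_j .$$
Since $\hat\mu_k\to\mu_k$, there is $a>0$ such that, for all large $t$, arm $k$ is greedy in round $t+1$ only if $\sum_{j\ne k}n_j(t)\ge at$.

If $k$ is played greedily in some round of $(T/2,T]$, there are therefore $\Omega(T)$ suboptimal plays. If it is not, all but $o(T)$ of those rounds are suboptimal. ∎

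## B LinUCB

*Proof of Theorem 4.* Let $Z_T$ count the rounds $t\in(d,T]$ in which
$$\|\hat\theta_{t-1}-\theta(n(t-1))\|_{V_{t-1}}>\beta_t .$$
In every other round $t>d$, optimism gives, with $\theta=\theta(n(t-1))$,
$$\max_ju_j(\theta)-u_{A_t}(\theta)\le2\beta_t\|\phi_{A_t}\|_{V_{t-1}^{-1}}\le\frac{2\beta_T}{\sqrt{n_{A_t}(t-1)}} .$$
Call such a round *regular* if $n_{A_t}(t-1)\ge4\beta_T^2/\eta^2$. The number of rounds that are not regular is at most
$$M=d+Z_T+K(1+4\beta_T^2/\eta^2).$$
Apply Theorem 2 to the regular rounds, with $S=[K]$ and with $b$ the counts of the earlier rounds that are not regular. These include the initial basis, so $b\in W$. We obtain, on every sample path,
$$R_T\le(C+1)M\max_j\Delta_j .$$

It remains to bound $Z_T$. Least squares is an orthogonal projection, so
$$\|\hat\theta_t-\theta(n(t))\|_{V_t}^2\le\sum_jn_j(t)(\hat\mu_j(t)-\mu_j)^2 .$$
By the law of the iterated logarithm, the right side is $O(\log\log t)$ almost surely. Thus $Z_\infty<\infty$ almost surely when $\beta_t^2/\log\log t\to\infty$.

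For the bound in expectation, let $X_t=\sum_{s\le t}\zeta_s\phi_{A_s}$, where $\zeta_s$ is the noise in round $s$. Theorem 1 of Abbasi-Yadkori et al. (2011), with the deterministic regularizer $V_d$, states that with probability at least $1-\delta$,
$$\|X_t\|^2_{(V_d+V_t)^{-1}}\le2\sigma^2\log\Big(\delta^{-1}\sqrt{\det(V_d+V_t)/\det V_d}\Big)\qquad\text{for all }t .$$
For $t\ge d$, we have $V_d+V_t\preceq2V_t$ and $\hat\theta_t-\theta(n(t))=V_t^{-1}X_t$. With the stated widths, round $t$ therefore contributes to $Z_T$ with probability at most $t^{-2}$. So $\mathbb EZ_\infty<\infty$. Finally, $\beta_T^2=O(\log T)$ deterministically. ∎

## C Technical Lemmas

**Lemma 8 (Ben-Tal and Teboulle, 1990; Forsgren, 1996).** *Let $w\ge0$ with $V(w)\succ0$. The $w$-weighted least-squares fit of any $y\in\mathbb R^K$ equals*
$$\sum_{\text{bases }J}\pi_w(J)\,\Phi_J^{-1}y_J,$$
*where $\pi_w$ is the probability distribution proportional to $\det(\Phi_J)^2\prod_{j\in J}w_j$.*

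Put $\kappa=\max_J\|\Phi_J^{-1}\|_{\infty\to2}$ and $B=\kappa\|\mu\|_\infty$. The lemma has three consequences.

First, the fit of $y$ has norm at most $\kappa\|y\|_\infty$. In particular, $F$ lies in the ball of radius $B$.

Second, multiplying each weight by a factor in $[\exp(-\delta),\exp(\delta)]$ moves $\theta(w)$ by at most $(\exp(2d\delta)-1)B$.

Third, let $a_I=\sum_{J\supseteq I}\det(\Phi_J)^2$ and $g^I=\prod_{i\in I}g_i$. Then, with sums over independent sets $I$,
$$\theta^I=\frac1{a_I}\sum_{J\supseteq I}\det(\Phi_J)^2\,\theta^J,\qquad\theta(\mathbf 1+g)=\frac{\sum_Ig^Ia_I\theta^I}{\sum_Ig^Ia_I}. \tag{5}$$
The first identity follows by letting $x\to\infty$ in $\theta(\mathbf 1+x\mathbf 1_I)$. The second follows by expanding $\prod_{j\in J}(1+g_j)$.

**Lemma 9 (Extending a Step to an Exact Fit).** *Let $w\in W$, and let $q\ge0$ be supported on a nonempty set $U\subseteq S$. Put $\theta=\theta(w)$ and $z=\theta(w+q)-\theta$.*

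1. $\|z\|\le\kappa\max_{j\in U}|u_j(z)|$.
2. *If $z\ne0$, there are $j\in U$ and $a\ge1$ with $\theta+az\in F$ and $u_j(\theta+az)=\mu_j$.*

*Proof.* Let $\rho_j(a)=\mu_j-u_j(\theta+az)$ and $b_j=q_j\rho_j(1)$. Subtracting the two systems of normal equations gives
$$V(w)z=\sum_jb_j\phi_j .$$

For $x>0$, this identity shows that $z$ is the fit, with weights $w+x\mathbf 1_U$, of the vector $y$ given by $y_j=(b_j+xu_j(z))/(w_j+x)$ on $U$ and $y_j=0$ elsewhere. So $\|z\|\le\kappa\|y\|_\infty$. Letting $x\to\infty$ proves the first claim.

If $z\neq0$, then $\sum_jb_ju_j(z)=\|z\|_{V(w)}^2>0$. So some $j$ has $b_ju_j(z)>0$, and its residual $\rho_j$ vanishes at some $a>1$. Let $a^*$ be the first $a>1$ at which some $\rho_j$ with $b_j\ne0$ vanishes.

For $1\le a<a^*$, define $w^a$ by adding the positive number $ab_j/\rho_j(a)$ to $w_j$ whenever $b_j\neq0$. Then $w^a\in W$, and
$$\sum_jw_j^a\rho_j(a)\phi_j=-aV(w)z+a\sum_jb_j\phi_j=0 .$$
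Hence $\theta+az=\theta(w^a)$. Let $a\uparrow a^*$. ∎

**Lemma 10 (Reduction to Pinned Fits).** *Let $\theta\in F$, let $Z\subseteq S$ be nonempty, and let $\alpha\ge 0$ have support $Z$. Suppose that $\sum_j\alpha_j(\mu_j-u_j(\theta))\phi_j=0$. Then $\theta$ is a convex combination of the $\theta^I$ with $I\subseteq S$ independent and $|I\cap Z|=\operatorname{rank}Z$.*

*Proof.* By scaling and continuity, $\theta=\lim_r\theta(w^r)$, where $w^r=\mathbf 1+g^r$ and $g^r\ge0$ is supported on $S$. Let $y^r=\lim_{x\to\infty}\theta(w^r+x\alpha)$. Taking the highest power of $x$ in (5) shows that $y^r$ lies in the stated convex hull.

Dividing the normal equations by $x$ shows that $y^r$ minimizes the $\alpha$-weighted loss. So does $\theta$, and therefore $u_j(y^r)=u_j(\theta)$ for $j\in Z$. Lemma 9 now gives
$$\|y^r-\theta(w^r)\|\le\kappa\max_{j\in Z}|u_j(\theta)-u_j(\theta(w^r))|\to0 .$$
Hence $y^r\to\theta$, and the hull is closed. ∎

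Assume (D1). Let $\gamma$ be the minimum of $u_k(\theta^I)-\mu_j$ over independent $I\subseteq S$ and $j\in I\setminus\{k\}$. It is positive: use (D1) if $k\notin I$, and $u_k(\theta^I)=\mu_k$ if $k\in I$. Lemma 10 with $Z=\{j\}$ gives
$$\theta\in F,\quad j\in S\setminus\{k\},\quad u_j(\theta)=\mu_j\quad\Longrightarrow\quad u_k(\theta)\ge\mu_j+\gamma. \tag{6}$$

**Lemma 11 (No Stalls).** *Under (D1) and (D2), there is no stall at a nonzero level. If also $\mu\ge0$ or the model has an intercept, there is no stall at level $0$.*

*Proof.* Suppose that $(\theta,\alpha)$ is a stall at level $c$ of one of these kinds. By (6), every $j\ne k$ in its support has $\mu_j\ne c$. So the numbers $\alpha_j(\mu_j-c)$ form a nonzero linear dependency among the features.

Among the nonzero dependencies whose nonzero entries agree in sign with this one, choose $b$ with minimal support $Z$. Then $Z$ is minimally dependent, since otherwise subtracting a suitable multiple of a smaller dependency would shrink the support. We have $|Z|\ge2$ because the features are nonzero, and
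$$\sum_{j\in Z}b_j\phi_j=0,\qquad b_j(\mu_j-c)>0\quad(j\in Z),\qquad c\sum_{j\in Z}b_j=0 .$$
The last identity is the inner product of the first with $\theta$.

Let $Z_+=\{j\in Z:\mu_j>c\}$. If $c\ne0$ or the model has an intercept, then $\sum_jb_j=0$. If $c=0$ and $\mu\ge0$, then $Z_+=Z$. So there are two possibilities:

- $|Z_+|\ge2$; or
- $Z_+$ is a single arm, whose feature is a convex combination of the other features in $Z$. By (D2), this arm is not $k$.

In either case, choose $i\in Z_+\setminus\{k\}$.

Apply Lemma 10 with the weights $b_j/(\mu_j-c)$. It expresses $\theta$ as a convex combination of pinned fits $\theta^I$ with $|I\cap Z|=|Z|-1$. We claim that each of them satisfies $u_k(\theta^I)>u_i(\theta^I)$.

If $i\in I$, the claim follows from $\gamma>0$. Otherwise $Z\setminus\{i\}\subseteq I$. Then $u_k(\theta^I)\ge\mu_j$ for all $j\in Z\setminus\{i\}$, with strict inequality when $j\neq k$.

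If $Z_+$ contains another arm $i'$, then
$$b_i(u_i(\theta^I)-c)=-\sum_{j\in Z\setminus\{i\}}b_j(\mu_j-c)<0 .$$
Hence $u_i(\theta^I)<c<\mu_{i'}\le u_k(\theta^I)$.

If $Z_+=\{i\}$, then $k\notin Z$, because $\mu_k>\mu_i>c$. In this case $u_i(\theta^I)$ is a convex combination of the means $\mu_j$, $j\in Z\setminus\{i\}$. Each of these is smaller than $u_k(\theta^I)$.

This proves the claim. Averaging gives $u_k(\theta)>u_i(\theta)=c$, which contradicts the definition of a stall. ∎
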